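# A short proof of local exponential stability for the maneuvering of infinitesimally rigid formations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Garcia de Marina, Jayawardhana and Cao showed that designed distance mismatches, called motion parameters, can make a formation of single integrators in $\mathbb R^2$ or $\mathbb R^3$ translate and rotate without distortion. For an infinitesimally and minimally rigid shape and a sufficiently large gain, their main theorem gives local exponential convergence to the desired shape and body-frame velocities. Its proof relies on a reduction to a self-contained system for the distance errors. In this paper we prove the theorem without that reduction. The Lyapunov function is half the squared distance to the nearest desired configuration, and one orthogonality relation controls both the formation term and the motion term. The argument needs infinitesimal rigidity but not minimal rigidity, and it gives an explicit sufficient gain, rate and radius of attraction.

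**Index Terms**—Formation control, rigid formation, motion control, exponential stability.

## I. Introduction

A team of robots that surveys an area or escorts a target must hold a shape and move as a whole. The standard tool for the first task is gradient descent on the errors in the inter-agent distances [2]. If two neighbors disagree about their prescribed distance, this law typically distorts the shape and sets it in motion [3], [4]. Garcia de Marina, Jayawardhana and Cao [1] turned the effect into a design method, choosing the disagreements so that they generate a prescribed rigid motion at the desired shape. Their main theorem [1, Sec. V] states that, for an infinitesimally and minimally rigid shape and a large enough gain, the desired shape and motion are locally exponentially stable.

The proof in [1] takes place in the space of distance errors. Its essential input, taken from [4], is that the inner products of relative positions are locally smooth functions of these errors. The planar proof of this fact in [3] constructs coordinates modulo rigid motions and applies the inverse function theorem. The argument of [1] then uses minimal rigidity and continuity of eigenvalues to bound the gradient term, and a Lipschitz constant of an implicitly defined function to bound the motion term.

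Related analyses also reduce the state space first. For formations that come to rest, [2] uses a center manifold, while [6] works on the manifold of feasible edge lengths, with an estimate on its secants and a trapping lemma. For small mismatches, [7] uses a slice transversal to the rigid motions, the implicit function theorem and linearization.

We stay in the original coordinates and compare the formation with its nearest desired configuration. Their difference is orthogonal to all rigid velocities. Consequently, the desired motion drops out of the derivative of the distance, and infinitesimal rigidity forces the gradient term to reduce that distance. This approach has three benefits. First, convergence follows from one inequality, (15) below, with no change of coordinates, inverse function theorem or eigenvalue perturbation. Second, all constants are explicit. Third, redundant edges are allowed at no cost; for formations at rest, stability with redundant edges is already known [5].

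The two ingredients come from other areas. Differentiating the distance to a set with the nearest point held fixed is the classical way to prove that a tangent vector field leaves the set invariant [8]. Testing a gradient against the residual of the best alignment is the local curvature argument of phase retrieval [9] and low-rank matrix recovery [10], [11], and it has been applied to squared distance errors on random graphs [12]. Explicit radii based on singular values of the rigidity matrix appear, in a static setting, in [13]. Our contribution is to observe that the first two devices, applied at the same nearest point, prove the theorem of [1].

Section II fixes the notation and Section III recalls the controller. Section IV proves the theorem and then restates it in terms of the error system of [1]. Section V concludes.

## II. Preliminaries

Throughout, $m\in\{2,3\}$ and $\overline A=A\otimes I_m$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\mathbf 1$ is the all-one vector.

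We use the comparison lemma [14, Lemma 3.4] in the following form. If $V$ is continuous on $[0,t_1)$ and its upper right derivative satisfies $D^+V\le-\alpha V$ there, then $V(t)\le\exp(-\alpha t)V(0)$ on $[0,t_1)$.

### A. Formations and graphs

Consider $n\ge m$ agents with positions $p_i\in\mathbb R^m$, stacked in $p$. Their sensing graph $\mathbb G=(\mathcal V,\mathcal E)$ has incidence matrix $B$. The vector $z=\overline B^Tp$ stacks the relative positions $z_k=p_i-p_j$, where $i$ is the tail and $j$ the head of the edge $\mathcal E_k$. The rigidity matrix $R(p)$ is defined by

$$\big(R(p)u\big)_k=(p_i-p_j)^T(u_i-u_j). \tag{1}$$

This expression is bilinear and symmetric in $p$ and $u$. By the Cauchy–Schwarz inequality,

$$\|R(x)y\|\le\sum_{(i,j)\in\mathcal E}\|x_i-x_j\|\,\|y_i-y_j\|\le\|B\|^2\|x\|\,\|y\|. \tag{2}$$

Fix a desired configuration $p^*$ with edge lengths $d_k$. The distance errors $e_k=\|z_k\|^2-d_k^2$ form the vector $e=R(p)p-R(p^*)p^*$. The set $\mathcal P$ of desired configurations consists of the points

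$$q=(I_n\otimes S)p^*+\mathbf 1\otimes\tau,\qquad S\in SO(m),\quad \tau\in\mathbb R^m. \tag{3}$$

It is closed and connected, and $e$ vanishes on it. The desired shape of [1] is $\mathcal Z=\overline B^T\mathcal P$. We write

$$\delta(p)=\min_{q\in\mathcal P}\|p-q\|,$$

so that the distance from $z$ to $\mathcal Z$ is at most $\|B\|\,\delta(p)$.

### B. Infinitesimally rigid formations

The rigid velocities at $p$ form the subspace

$$\mathcal K(p)=\{(I_n\otimes\Omega)p+\mathbf 1\otimes v:\ \Omega^T=-\Omega,\ v\in\mathbb R^m\}\subseteq\ker R(p).$$

The framework $(\mathbb G,p^*)$ is *infinitesimally rigid* if $R(p^*)$ has rank $mn-m(m+1)/2$. It is in addition *minimally rigid* if this rank equals $|\mathcal E|$.

The rank condition excludes that all agents coincide when $m=2$, or that they are collinear when $m=3$, since the rank would then be at most $(m-2)(n-1)$. Hence $\dim\mathcal K(p^*)=m(m+1)/2$, and so $\ker R(p^*)=\mathcal K(p^*)$.

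Let $\sigma$ and $\sigma_{\max}$ be the smallest nonzero and the largest singular values of $R(p^*)$. For $q$ as in (3) we have $R(q)=R(p^*)(I_n\otimes S)^T$. Therefore, for an infinitesimally rigid framework and every $q\in\mathcal P$,

$$\ker R(q)=\mathcal K(q),\qquad \|R(q)\|=\sigma_{\max},\qquad \|R(q)x\|\ge\sigma\|x\|\ \text{ for all }x\perp\mathcal K(q). \tag{4}$$

## III. Formation-motion control

The controller of [1] gives each edge two motion parameters, $\mu_k$ and $\tilde\mu_k$. Let $A\in\mathbb R^{n\times|\mathcal E|}$ have in its $k$th column the entry $\mu_k$ at the tail of $\mathcal E_k$, the entry $\tilde\mu_k$ at its head, and zeros elsewhere. For single integrators and a gain $c>0$, the closed loop is

$$\dot p=-cR(p)^Te+Lp,\qquad L=(AB^T)\otimes I_m, \tag{5}$$

where $Lp=\overline Az$. We express $p^*$ in the body frame, so the desired body-frame velocities are ${}^b\dot p^*=Lp^*$.

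Define the matrix $T$ by $T\operatorname{col}(\mu,\tilde\mu)=Lp^*$. In [1], the vector $\operatorname{col}(\mu,\tilde\mu)$ is the sum of a translational part and a rotational part, taken respectively from

$$\mathcal U=P_{(\ker T)^\perp}\ker\big(\overline B^TT\big),\qquad \mathcal W=P_{\mathcal U^\perp}\ker\big(R(p^*)T\big), \tag{6}$$

where $P_{\mathcal X}$ is the orthogonal projection onto $\mathcal X$. Now $\ker T\subseteq\ker(\overline B^TT)\subseteq\ker(R(p^*)T)$, and $P_{\mathcal X^\perp}\mathcal Y\subseteq\mathcal Y$ for any subspaces $\mathcal X\subseteq\mathcal Y$. Thus $\mathcal U$, and then also $\mathcal W$, lies in $\ker(R(p^*)T)$. Every such design therefore satisfies

$$R(p^*)Lp^*=0. \tag{7}$$

This is the only property of the design that we need. Since $B^T\mathbf 1=0$, it implies for every $q$ as in (3) that

$$Lq=(I_n\otimes S)Lp^*\in\ker R(q). \tag{8}$$

In [1] the body frame is defined only once the shape is formed. For other $p$ we use the rotation $S$ of any nearest point $q\in\mathcal P$, and set ${}^b\dot p_i=S^T\dot p_i$.

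## IV. Stability analysis

### A. Convergence of the shape and the velocities

Define

$$r=\frac{\sigma}{3\|B\|^2},\qquad \rho=\sigma^2r^2,\qquad \lambda=c\sigma^2-\|L\|, \tag{9}$$

and let $\mathcal Q=\{e:\|e\|^2\le\rho\}$. The error can also vanish away from $\mathcal P$, for instance at a mirror image of $p^*$. For this reason the theorem in [1] concerns the zero of $e$ that corresponds to $\mathcal Z$. Accordingly, let $\mathcal Q_0$ be the connected component of $\{p:e(p)\in\mathcal Q\}$ that contains $\mathcal P$.

**Theorem 4.1.** *Let $(\mathbb G,p^*)$ be infinitesimally rigid, and let the motion parameters satisfy (7), as all those in $\mathcal U+\mathcal W$ do. Fix any $c^*>\|L\|/\sigma^2$ and let $c\ge c^*$. Then every solution of (5) with $\delta(p(0))<r$, and in particular every solution starting in $\mathcal Q_0$, exists for all $t\ge0$ and satisfies*

$$\delta(p(t))\le\exp(-\lambda t)\,\delta(p(0)), \tag{10}$$

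$$\|e(t)\|\le\frac{7\sigma_{\max}}{5\sigma}\exp(-\lambda t)\,\|e(0)\|, \tag{11}$$

$$\|{}^b\dot p(t)-{}^b\dot p^*\|\le\big(4c\sigma_{\max}^2+\|L\|\big)\exp(-\lambda t)\,\delta(p(0)). \tag{12}$$

*Thus the equilibrium $e=0$ corresponding to $\mathcal Z$ is locally exponentially stable, and the shape and the body-frame velocities converge exponentially to the desired ones.*

*Proof.* We treat the shape first, and then the errors and velocities.

Suppose that $\delta(p)\le r$. Choose a nearest point $q\in\mathcal P$ and put $x=p-q$. For any skew-symmetric $\Omega$ and any $v$, the curve $s\mapsto(I_n\otimes\exp(s\Omega))q+s\,\mathbf 1\otimes v$ lies in $\mathcal P$ and is closest to $p$ at $s=0$. Differentiating its squared distance to $p$ gives

$$x\perp\mathcal K(q). \tag{13}$$

By (4) and (8), it follows that $x^TLq=0$. Put $a=R(q)x$ and $b=R(x)x$. The bilinearity and symmetry of (1), together with (2), (4) and $\|x\|\le r$, give

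$$e=2a+b,\qquad R(p)x=a+b,\qquad \|a\|\ge\sigma\|x\|\ge3\|b\|. \tag{14}$$

In particular, $(a+b)^T(2a+b)\ge2\|a\|^2-3\|a\|\|b\|\ge\|a\|^2$. Hence

$$x^T\dot p=-c\,(a+b)^T(2a+b)+x^TLx\le-\lambda\|x\|^2. \tag{15}$$

Along a solution, let $V(t)=\frac12\delta(p(t))^2$. If $q$ is a nearest point to $p(t)$, then $V(t+h)\le\frac12\|p(t+h)-q\|^2$, with equality at $h=0$. So $D^+V\le x^T\dot p\le-2\lambda V$ as long as $\delta\le r$. By the comparison lemma, a solution with $\delta(p(0))<r$ never reaches $\delta=r$, and (10) holds on its whole interval of existence.

We turn to the errors and velocities. Whenever $\delta(p)\le r$, (14) and (4) yield

$$\tfrac53\,\sigma\,\delta(p)\le\|e\|\le\tfrac73\,\sigma_{\max}\,\delta(p). \tag{16}$$

With (10), this gives (11). It also shows that $\|e\|^2>\rho$ wherever $\delta=r$, so the connected set $\mathcal Q_0$ lies in $\{\delta<r\}$.

Finally, $\|R(p)\|\le\|R(q)\|+\|R(x)\|\le\frac43\sigma_{\max}$. Using (8) and (16),

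$$\|{}^b\dot p-{}^b\dot p^*\|=\|\dot p-Lq\|=\|-cR(p)^Te+Lx\|\le\big(4c\sigma_{\max}^2+\|L\|\big)\,\delta(p). \tag{17}$$

With (10), this gives (12). It also bounds $\|\dot p\|$, so the solution exists for all $t\ge0$. ∎

**Example 4.2.** Take a square of side $d$ with edges $(1,2)$, $(2,3)$, $(3,1)$, $(1,4)$, $(3,4)$. The parameters $\mu=\tilde\mu=\gamma\,[-1\ \ 0\ \ 0\ \ 0\ \ 1]^T$, with $\gamma>0$, define a translation. Here $\|L\|=2\gamma$ and $\|B\|^2=4$. Listing the diagonal edge last, we have

$$R(p^*)R(p^*)^T=d^2\begin{bmatrix}2I_4&\mathbf 1\\ \mathbf 1^T&4\end{bmatrix},$$

so $\sigma^2=(3-\sqrt5)d^2$. The theorem therefore applies whenever $c\ge2.62\,\gamma/d^2$ and $\delta(p(0))\le0.072\,d$.

**Example 4.3.** The norm $\|L\|$ enters $\lambda$ only as a bound for $x^TLx$. If that term vanishes, any $c>0$ suffices, with rate $c\sigma^2$. This recovers the two special cases noted in [1, Sec. V].

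For a translating triangle or tetrahedron, the rows of $AB^T$ sum to zero and produce the same velocity from affinely independent points, so they are equal. Then $Lx$ is a translation, and $x^TLx=0$ by (13). For a cyclically oriented equilateral triangle spinning with all six parameters equal, $AB^T$ is skew-symmetric, and again $x^TLx=0$.

*Remark 4.4.* Since $\dot p$ is bounded, replacing $S$ by any rotation within $O(\delta)$ of it changes only the constant in (12). One may, for example, attach the body frame to three agents that are not collinear in $p^*$.

### B. Relation to the error system

The theorem in [1] is worded in terms of the equation

$$\dot e=-2cR(p)R(p)^Te+2R(p)Lp, \tag{18}$$

whose right-hand side is regarded as a function of $e$ near the desired shape. Its proof there also shows that $\mathcal Q$ is invariant for large gains. Theorem 4.1 used neither property. We derive both from the estimates above, so that the original formulation is also covered without appeal to [3] or [4].

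Write $Lp^*=(I_n\otimes\Omega^*)p^*+\mathbf 1\otimes v^*$, and let $\omega=\|\Omega^*\|$ be the desired angular speed.

**Proposition 4.5.** *Assume the hypotheses of Theorem 4.1.*

1. *If the framework is also minimally rigid, then on $\{\delta\le r\}$ the right-hand side of (18) is a Lipschitz function of $e$ whose domain contains $\mathcal Q$. Every solution of the resulting autonomous system that starts in $\mathcal Q$ satisfies (11).*
2. *If $c>(\|L\|+\omega)/\sigma^2$, then $\|e(t)\|\le\exp\big(-(\lambda-\omega)t/3\big)\|e(0)\|$ whenever $\delta(p(0))<r$. In particular, $\mathcal Q_0$ is forward invariant.*

*Proof.* 1) Let $\mathcal X=\{x\perp\mathcal K(p^*):\|x\|\le r\}$. By (13), each $p$ with $\delta(p)\le r$ can be rotated and translated to a point $p^*+x$ with $x\in\mathcal X$. This changes neither $e$ nor the right-hand side of (18). Since $R(p^*)$ has full row rank, the identity $e=2R(p^*)x+R(x)x$ is equivalent on $\mathcal X$ to

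$$x=\tfrac12R(p^*)^\dagger\big(e-R(x)x\big), \tag{19}$$

where the pseudoinverse has norm $1/\sigma$. By (2) and the identity $R(x)x-R(y)y=R(x+y)(x-y)$, the right-hand side of (19) has Lipschitz constant $1/3$ in $x\in\mathcal X$. Hence $x$ is a Lipschitz function of $e$. So is the right-hand side of (18), being polynomial in $x$.

For $e\in\mathcal Q$, the right-hand side of (19) is orthogonal to $\mathcal K(p^*)$ and has norm at most $2r/3$. It is thus a contraction of $\mathcal X$ into itself, and its fixed point gives a configuration with error $e$ and $\delta<r$. By uniqueness of solutions, each solution of (18) starting in $\mathcal Q$ is the error of a trajectory covered by Theorem 4.1.

2) Return to the notation of (14), and put $g=R(p)^Te$. Since $x^Tg\ge\|a\|^2\ge\sigma\|a\|\|x\|$, we have $\|g\|\ge\sigma\|a\|$. Hence $\|g\|\ge\sigma^2\|x\|$ and $\|g\|\ge\frac37\sigma\|e\|$.

With $\Omega=S\Omega^*S^T$, (8) shows that $Lp-(L-I_n\otimes\Omega)x$ belongs to $\mathcal K(p)$, which is orthogonal to $g$. Therefore

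$$\frac14\frac{d}{dt}\|e\|^2=-c\|g\|^2+g^T(L-I_n\otimes\Omega)x\le-\frac{\lambda-\omega}{\sigma^2}\|g\|^2\le-\frac9{49}(\lambda-\omega)\|e\|^2.$$

The claim follows because $18/49>1/3$. ∎

## V. Conclusions

We have proved the stability theorem of [1] by differentiating the distance to the set of desired configurations. For an infinitesimally rigid shape and motion parameters that generate a rigid motion, every gain above $\|L\|/\sigma^2$ gives exponential convergence from any distance less than $\sigma/(3\|B\|^2)$. This radius depends on neither the gain nor the motion parameters. Both bounds are sufficient conditions, and we do not claim that they are sharp.
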